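# Early Training Marks the Polynomial-Time Limit of Identifying Spurious Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2024) showed that minority groups can be found from the output of a network early in training. We determine how much any efficient method can improve on this signal. In their Gaussian model, extended to any fixed number of spurious features, we find the smallest worst-group error attainable in polynomial time, up to a factor $2+o(1)$. It is a staircase in the sample size, and we locate every step up to a factor $d^{o(1)}$ in dimension $d$. The staircase is attained by inspecting the tail of the early output, removing the feature found there, and repeating. Under the partite hypergraph planted clique conjecture, no polynomial-time learner does better, even with a small group-labeled validation set. The obstacle is computational. For minority rate $p$, there are instances that exhaustive search solves with about $d/p$ examples, while every efficient learner stays at chance until nearly $d/p^2$.

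## 1 INTRODUCTION

*Simplicity bias* makes a network behave like a linear model at the start of training (Hu et al., 2020). Yang et al. (2024) used this to detect *spurious correlations*. Their Corollary 4.2 shows that the early output is shifted on examples whose spurious feature disagrees with the label. Their method, SPARE, clusters this output and rebalances the clusters.

Their analysis leaves three questions. (1) The output is one projection of the input. When groups overlap in it, could longer training, hidden representations or an unrelated algorithm do better? (2) What happens with several spurious features, the setting of SPARE's largest empirical gain? (3) Can a group-labeled validation set compensate for a weak output?

First, we show that polynomial-time learners are confined to the early output until the sample size reaches an explicit threshold. The proof is an average-case reduction, so it covers every architecture, loss and reweighting rule.

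Next, we show that the same limit holds for arbitrary side information about the groups. If example $i$ is a minority example with posterior probability $\pi_i$, efficient learning requires $\sum_i\pi_i^2\ge d^{1-o(1)}$.

Finally, we give a matching linear-time algorithm. Removing a strong spurious feature makes weaker ones more visible in the next output. This cascade stops exactly where polynomial-time learning stops.

## 2 RELATED WORK

**Group Inference.** GEORGE (Sohoni et al., 2020), JTT (Liu et al., 2021) and SPARE infer groups from a trained model. Li et al. (2023) documented the difficulty of multiple spurious features. Qiu et al. (2024) and LaBonte and Muthukumar (2026) analyze particular training dynamics. These works do not bound what other learners could achieve.

**Computational Limits.** The closest result on spurious correlations is by Zhou et al. (2026). They transfer an assumed hard sparse-recovery problem to multi-environment learning, without locating a threshold for group inference. Eppert et al. (2025) give a low-degree lower bound for whitened imbalanced clusters, with a polynomial gap to their algorithm. Azar and Nadler (2024) study how labels change low-degree thresholds in sparse mixtures. To our knowledge, ours is the first reduction-based bound for group inference that an algorithm matches.

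**Borrowed Techniques.** Our hardness assumption is from Brennan and Bresler (2020). Lemma B.2 adapts their dense Bernoulli rotations to unequal membership probabilities, after the Gaussianization of Ma and Wu (2015). We must also cross a gap between detection and recovery, an obstacle studied by Schramm and Wein (2022), Bresler and Jiang (2023) and Li (2026). Lemma B.1 does so by iterated Gaussian conditioning, in the spirit of Bolthausen (2014). The exponent $g$ and the tail threshold below come from one-dimensional sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004).

## 3 PROBLEM FORMULATION

**Features & Groups.** There is a core feature, indexed by $0$, and $J$ spurious features. Feature $j$ has two variants $v_j^+,v_j^-\in\mathbb R^d$ of norm $1/R_j$, and all variants are mutually orthogonal. The noise is $\xi\sim N(0,I_d)$, so $R_j$ is the noise-to-signal ratio.

The label $y$ is uniform on $\{\pm1\}$. An input is the sum of the noise and one variant of each feature. The core variant agrees with $y$. Spurious feature $j$ disagrees with $y$ when $b_j=1$, where the $b_j$ are independent Bernoulli$(p)$. With $s_j=(v_j^+-v_j^-)/2$ and $o=\sum_j(v_j^++v_j^-)/2$,
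$$x=x_{y,b}+\xi,\qquad x_{y,b}=o+y\Big(s_0+\sum_{j=1}^J(1-2b_j)s_j\Big).$$
A group is a pair $(y,b)$. For $J=1$ this is the model of Yang et al. with isotropic noise and random group sizes.

We let $d\to\infty$ with $J$ fixed and $p=d^{-c}$ for a constant $c>0$. Put $L=\log(1/p)$ and $S_j=\|s_j\|$. The *strengths*
$$\lambda_j=\frac1{R_j^2L}=\frac{2S_j^2}{L}$$
are positive constants, ordered so that $\lambda_1\ge\dots\ge\lambda_J$. To obtain the input normalization of Yang et al., divide $x$ by $\sqrt L$ and append $d$ noise coordinates of variance $2-1/L$. This does not change the learning problem.

**Early Output.** In their linearization, the early weight vector is approximately a multiple of $\frac1n\sum_iy_ix_i$. Define, for $1\le j\le J+1$,
$$\mu_j=s_0+\sum_{i=j}^Js_i,\qquad M_j=\|\mu_j\|,\qquad e_j=\mu_j/M_j .$$
Since $\mathbb E[yx]=\mu_1+o(1)$, we call $\langle e_1,x-o\rangle$ the *early output*. If features $1,\dots,j-1$ are removed and training restarts, it becomes $\langle e_j,x-o\rangle$. A flip of feature $j$ shifts this output by $\Delta_j=2S_j^2/M_j$. Set
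$$r_j=\frac{\Delta_j^2}{2L}=\frac{\lambda_j^2}{\lambda_0+\lambda_j+\dots+\lambda_J},\qquad N_j=d\,p^{-g(r_j)},\qquad N_0=d,$$
where
$$g(r)=\max_{1\le k\le2}\{k-k(k-1)r\}=\begin{cases}2-2r,&r\le1/3,\\ (1+r)^2/(4r),&1/3\le r\le1,\\ 1,&r\ge1.\end{cases}$$
The maximizer $k(r)$ is $2$, $(1+r)/(2r)$ and $1$, respectively.

**Worst-group Error.** $\mathrm{Err}_{wg}$ is the largest test error over the groups. Let $\Phi$ be the normal distribution function and $\bar\Phi=1-\Phi$. Along $e_j$, the closest group means with opposite labels are at distance $2\kappa_j$, where
$$\kappa_j=\frac1{M_j}\min_{\chi_j,\dots,\chi_J\in\{-1,0,1\}}\Big|S_0^2+\sum_{i=j}^J\chi_iS_i^2\Big|.$$
We have $\kappa_1\le\dots\le\kappa_{J+1}=S_0$. Every classifier has $\mathrm{Err}_{wg}\ge\bar\Phi(S_0)$, because two groups differ only in their core variant.

**Learners.** A learner knows $p$ and the strengths and receives $n$ independent pairs $(x,y)$. It outputs a set $A\subseteq\mathbb R^d$, read as either the positive class or the flagged inputs. It is *efficient* if training and testing membership in $A$ take time polynomial in $d$. Real arithmetic and Gaussian sampling have unit cost. The notation $\tilde O$ hides powers of $L$.

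## 4 THE LIMITS OF EFFICIENT GROUP INFERENCE

### 4.1 Efficient Learners Cannot Improve on the Early Output

Take $K$ known parts of $B$ vertices each. Under the null, each $D$-subset of vertices is a hyperedge independently with probability $1/2$. Under the alternative, a clique is also planted on one uniformly random vertex from each part.

**Assumption 4.1.** For all fixed $D\ge3$ and $\gamma>0$, along any sequence with $B\to\infty$ and $K\le B^{1-\gamma}$, no sequence of randomized polynomial-time tests distinguishes these hypotheses with advantage bounded away from zero.

Brennan and Bresler (2020, Conjecture 2.3) conjecture hardness in the larger range $K=o(B)$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Fix $\varepsilon>0$ and $1\le j\le J$, let $n\le d^{-\varepsilon}N_j$, and orient the features uniformly at random. Give an efficient learner, in addition to its sample, the vectors $o,s_1,\dots,s_{j-1},e_j$ and at most $d^{1-\varepsilon}/p$ random group-labeled examples. With probability $1-o(1)$, its output $A$ satisfies the following.*

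*(a) As a classifier, $A$ has $\mathrm{Err}_{wg}\ge(1-o(1))\bar\Phi(\kappa_j)$.*

*(b) Consider a group with exactly one flipped feature, of index at least $j$. If $A$ contains a fixed positive fraction of this group, it contains at least a fraction $p^{r_j+o(1)}$ of the majority group of the same class.*

The proof is in Section B.2. Fractions refer to fresh examples. Thresholding the output $\langle e_j,x-o\rangle$ already attains the rate in (b) for feature $j$. Thus no efficiently learned score improves its separation exponent. If $r_j<1$, any rule that captures a fixed fraction of that minority flags almost only majority examples within the class.

### 4.2 The Limit Holds for Any Side Information

For a set $A$, let $G_A(x)$ be $\Phi^{-1}(\Pr[x+\xi\in A])$, clipped to $[-3M_1,3M_1]$.

Let $Q$ be fixed, let $n\le d^{O(1)}$, and let $H\subseteq\mathbb R^d$ be a known subspace of dimension $d-O(1)$. Let $(\omega_i,\beta_i)$ be independent pairs, where $\beta_i$ lies in a known set of $O(1)$ points of $\mathbb R^Q$ of norm $O(\sqrt L)$. The side information $\omega_i$ is arbitrary, provided it can be sampled, and the posterior of $\beta_i$ computed, in polynomial time. The learner observes
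$$\omega_i\quad\text{and}\quad z_i=\Theta\beta_i+\xi_i .$$
Here $\Theta:\mathbb R^Q\to H$ is a uniformly random isometry and the $\xi_i$ are standard Gaussian in $H$, all independent of each other and of the pairs. Put $\pi_i=\Pr(\beta_i\ne0\mid\omega_i)$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $\mathbb E\sum_i\pi_i^2\le d^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For every efficient learner, every given $x\in\mathbb R^d$ and every given $\bar\beta\in\mathbb R^Q$ of norm $O(\sqrt L)$,*
$$\Pr\big(|G_A(x+\Theta\bar\beta)-G_A(x)|>1/L\big)\to0 .$$

In words, the learned set does not respond to a shift along the hidden directions. The proof, in Section B.1, has two parts. The reduction first simulates for itself what a few rounds of weighted averaging would reveal, which leaves a centered problem. It then builds the centered problem from a hypergraph, using one slice for each scale of $\pi_i$.

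### 4.3 The Limit Is Computational

**Proposition 4.4.** *If $\lambda_J>1$ and $n\ge d^{1+\varepsilon}/p$, an exhaustive search without group labels attains $\mathrm{Err}_{wg}=(1+o(1))\bar\Phi(S_0)$ with probability $1-o(1)$.*

The proof is in Section B.3. There is therefore a polynomial gap in sample size whenever all spurious strengths exceed $1$ but some $r_j<1$.

## 5 REACHING THE LIMIT BY REPEATED EARLY IDENTIFICATION

The algorithm averages the examples with unusually low output. These need not form a cluster, and they may include only a vanishing fraction of the minority.

**Algorithm 1** (target index $j^*$). Split the sample into $J+1$ equal batches.

1. Compute the class means $\hat m_\pm$ on the first batch. Let $\hat o$ be their midpoint and $\hat e$ the direction of $\hat m_+-\hat m_-$. Set $j=1$.
2. While $j<j^*$:
   - Let $\mathcal T=\{x:\langle\hat e,x-\hat o\rangle\le M_j-k(r_j)\Delta_j\}$.
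   - Average $(x-\hat m_+)1_{\mathcal T}(x)$ over the positive examples of a fresh batch. Project the average orthogonally to $\hat e$ and normalize it to get $\hat\theta$.
   - Let $j'$ be the first index after $j$ with $\lambda_{j'}<\lambda_j$, or $J+1$ if there is none.
   - Set $\hat e\leftarrow\big(M_{j'}\hat e+(M_j^2-M_{j'}^2)^{1/2}\hat\theta\big)/M_j$ and $j\leftarrow j'$.
3. Label $x$ by the group whose value $\langle e_j,x_{y,b}-o\rangle$ is nearest to $\langle\hat e,x-\hat o\rangle$. These values depend only on $p$ and the strengths.

**Theorem 5.1.** *Let $1\le j^*\le J+1$ and $n\ge d^\varepsilon\max(N_0,\dots,N_{j^*-1})$. Algorithm 1 runs in time $O(nd)$. For every orientation of the features, with probability $1-o(1)$,*
$$\mathrm{Err}_{wg}\le(2+o(1))\bar\Phi(\kappa_{j^*}).$$
*For $j^*=J+1$ the factor is $1+o(1)$.*

The proof, in Section B.4, needs no hardness assumption. Together with Theorem 4.2, it shows that whenever
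$$d^\varepsilon\max(N_0,\dots,N_{j-1})\le n\le d^{-\varepsilon}N_j,$$
the best efficient worst-group error is $\bar\Phi(\kappa_j)$, up to a factor $2+o(1)$. Reaching the optimal error takes $d^{1+o(1)}p^{-g(\min_jr_j)}$ examples.

## 6 EXAMPLES

**Equal Features Hide One Another.** Let every strength be $2$. Exhaustive search has vanishing error with $d^{1+\varepsilon}/p$ examples. But $\kappa_1=0$ and $r_1=2/(J+1)$, so efficient learners have worst-group error at least $1/2-o(1)$ until about $d\,p^{-g(r_1)}$ examples.

| $J$ | 1 | 2 | 3 | $J\ge5$ |
|---|---|---|---|---|
| $g(r_1)$ | $1$ | $25/24$ | $9/8$ | $2-4/(J+1)$ |

**Repetition Uncovers Weak Features.** For $(\lambda_0,\lambda_1,\lambda_2)=(1,8,2)$, the second spurious feature has separation parameter only $4/11$ in the first output. Once the first is removed, it has $r_2=4/3$. Two rounds reach the optimal error with $d^{1+\varepsilon}/p$ examples.

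**The Cascade Can Stop Partway.** For strengths $(6,4,2)$, the best efficient error is at least $1/2-o(1)$ below $d/p$. It is $p^{1/2+o(1)}$ between $d/p$ and $d/p^{9/8}$, and $p^{3/2+o(1)}$ afterwards.

## 7 CONCLUSION

Used repeatedly, the early output supplies the best worst-group error available in polynomial time. The lower bound is conditional on Assumption 4.1 and uses isotropic noise. It holds in the worst case over any larger model class, although particular covariances can reveal the features. The matching algorithm uses the linearized output and knows $p$ and the strengths. We do not claim that SPARE's own clustering attains these thresholds.

## A GAUSSIAN SMOOTHING

Put $\eta=1/L$, and let $\varphi$ be the normal density. By the Neyman–Pearson lemma, $G_A$ is $1$-Lipschitz for every measurable $A$ (see Salman et al., 2019). Define $G_A^\sigma$ in the same way, with noise $\sqrt{1-\sigma^2}\,\xi$ in place of $\xi$.

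**Lemma A.1.** *If $\sigma\le d^{-\Omega(1)}$, then for all $A$ and $x$,*
$$\Pr\big(|G_A^\sigma(x+\sigma\xi)-G_A(x)|>\eta/8\big)\le e^{-d^{\Omega(1)}}.$$

*Proof.* Let $X=\Pr(x+\sigma\xi+\sqrt{1-\sigma^2}\,\xi'\in A\mid\xi)$, with $\xi'$ an independent copy of $\xi$. Then $\mathbb EX=\Pr(x+\xi\in A)$.

The variable $G_A^\sigma(x+\sigma\xi)$ is $2\sigma$-Lipschitz in $\xi$. By Gaussian concentration, it is within $\zeta=\eta/24$ of its median $m$, except with probability $e^{-d^{\Omega(1)}}$. If $m-2\zeta>-3M_1$, this gives
$$\mathbb EX\ge\Phi(m-\zeta)-e^{-d^{\Omega(1)}}\ge\Phi(m-2\zeta),$$
because $\varphi\ge d^{-O(1)}$ on $[-3M_1,3M_1]$. Hence $G_A(x)\ge m-2\zeta$, and this is trivial when $m-2\zeta\le-3M_1$. Applying the argument to the complement of $A$ gives $G_A(x)\le m+2\zeta$. ∎

## B PROOFS OF THE THEOREMS

### B.1 Proof of Theorem 4.3

Assume $\varepsilon<1$ and put $\delta=\varepsilon/5$. Write $\beta^q\in\mathbb R^n$ for the vector of $q$-th coordinates of $\beta_1,\dots,\beta_n$.

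**States.** A *state* specifies laws for independent $\beta_1,\dots,\beta_n$. For each $q\le Q$ it also specifies a subspace $V_q$, a radius $\rho_q\in(0,1]$ and an offset $a_q\in\mathbb R^n$. A *sample* of the state is $(u_q,Z_q)_{q\le Q}$, where
$$Z_q=u_q(\beta^q-\mathbb E\beta^q+a_q)^\top+\Xi_q .\tag{1}$$
Here $u_q$ is uniform on the sphere of radius $\rho_q$ in $V_q$, the columns of $\Xi_q$ are standard Gaussian in $V_q$, and all ingredients are independent.

Within a state, $\pi_i$ denotes $\Pr(\beta_i\ne0)$. A state is *light* if:

- $\dim V_q\ge d/(2Q)$ for every $q$;
- $\|\pi\|^2\le2d^{1-2\delta}$;
- each $\beta_i$ is deterministic or has $\pi_i\le2d^{-2\delta}$.

**The initial state.** Draw the $\omega_i$ and give each $\beta_i$ its posterior law. Whenever $\pi_i>d^{-\varepsilon/2}$, draw $\beta_i$ and replace its law by the resulting point mass. The new probabilities satisfy
$$\mathbb E\|\pi\|^2\le(1+d^{\varepsilon/2})d^{1-\varepsilon}.$$
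By Markov's inequality, the last two conditions of lightness hold with probability $1-o(1)$, even without their factors of $2$.

Choose uniformly random, mutually orthogonal subspaces $V_q\subseteq H$ of dimension $\lfloor\dim H/Q\rfloor$. Set $\rho_q=1$ and $a_q=\mathbb E\beta^q$, so that $\|a_q\|=\tilde O(d^{1/2-\delta})$. In a sample of this state, $\Theta=(u_1,\dots,u_Q)$ is a uniform isometry. The columns of $\sum_qZ_q$, padded with noise in the unused directions of $H$, are the observations $z_i$ of the theorem.

**Lemma B.1 (removing the offsets).** *There is a polynomial-time procedure that, except with probability $o(1)$, draws a light state with zero offsets and vectors $\bar u_q$ of norm $\tilde O(d^{-\delta})$. Given only the matrices of a sample $(u'_q,Z'_q)_q$ of that state, it outputs matrices $Z_q$. The law of $(\bar u_q+u'_q,Z_q)_q$ is within total variation $o(1)$ of a sample of the initial state.*

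*Proof.* We describe one round, performed for all $q$ together.

*Step 1: isolate the offset.* Let $\hat a_q=a_q/\|a_q\|$, or any unit vector if $a_q=0$. Using independent noise in $V_q$, put
$$w_q=\|a_q\|u_q+\xi_q,\qquad Z_q^0=u_q(\beta^q-\mathbb E\beta^q)^\top+\Xi_q,$$
and form
$$w_q\hat a_q^\top+Z_q^0(I-\hat a_q\hat a_q^\top).\tag{2}$$
Given $u$ and $\beta$, both (1) and (2) are Gaussian with identity covariance. Their means differ in Frobenius norm by at most $|\langle\beta^q-\mathbb E\beta^q,\hat a_q\rangle|$. The second moment of this quantity is at most $\max_i\operatorname{Var}\beta_i^q=\tilde O(d^{-2\delta})$. So replacing (1) by (2) costs $\tilde O(d^{-\delta})$ in total variation, jointly with $u$.

*Step 2: condition on one direction.* Put $\hat w_q=w_q/\|w_q\|$, $h_q=\langle u_q,\hat w_q\rangle$ and
$$t_q=(Z_q^0)^\top\hat w_q=h_q(\beta^q-\mathbb E\beta^q)+N(0,I_n).$$
Condition on all $(w_q,h_q,t_q)$. The likelihood of $w_q$ depends on $u_q$ only through $h_q$. Hence $u_q-h_q\hat w_q$ is uniform on the sphere of radius $(\rho_q^2-h_q^2)^{1/2}$ in $V_q\cap\hat w_q^\perp$. These vectors are independent of each other and of $\beta$.

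The likelihood of the $t_q$ factors over $i$. So the $\beta_i$ remain independent, with computable posterior laws. The matrices $Z_q^0-\hat w_qt_q^\top$ therefore come from a new state, with offsets
$$a_q^{\rm new}=\mathbb E[\beta^q\mid w,h,t]-\mathbb E\beta^q .$$

The procedure draws $(w,h,t)$ from its marginal law by simulating its own copy of $(u,\beta)$ and discarding that copy. Given matrices from the new state, it adds $\hat w_qt_q^\top$ and applies (2). This adds $h_q\hat w_q$ to the hidden vector.

*Step 3: the offsets contract.* Let $a=\max_q\|a_q\|$ and $h=\max_q|h_q|$. Except with probability $d^{-\omega(1)}$, we have $\|w_q\|=\Omega(\sqrt d)$ and $|\langle u_q,w_q\rangle|\le a+L$. Thus
$$h=\tilde O\big((a+1)/\sqrt d\big)=\tilde O(d^{-\delta}).$$
With the same exceptional probability, all entries of $t_q$ are at most $L$ in absolute value. Conditioning then multiplies each probability in the law of $\beta_i$ by $1+\tilde O(h)$. Only nonzero values contribute to the mean, so the mean changes by $\tilde O(h\pi_i)$. Consequently,
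$$a^{\rm new}\le\tilde O(h\|\pi\|)\le\tilde O(d^{-\delta})(a+1).$$

After $\lceil1/\delta\rceil$ rounds, $a=\tilde O(d^{-\delta})$. Setting the offsets to zero then costs $o(1)$ in total variation. Each $V_q$ has lost $O(1)$ dimensions and each $\pi_i$ has changed by a factor $1+o(1)$, so every state along the way is light. Let $\bar u_q$ be the sum of the vectors $h_q\hat w_q$ over the rounds. ∎

**Hypergraph parameters.** Put $\alpha=\lceil1/\delta\rceil$ and $B=\lfloor(d/(2Q))^{1/(2\alpha)}\rfloor$. Choose a constant $T\ge2$ with $B^{T/2}\ge n$, and set
$$\gamma=\delta/T,\quad K_0=\lfloor B^{1-\gamma}\rfloor,\quad D=\alpha+T+1,\quad K=DK_0,\quad\Lambda=K_0^{\alpha/2}/L .$$
For large $d$ we have $K\le B^{1-\gamma/2}$, so Assumption 4.1 applies.

Divide the parts into $D$ *modes* of $K_0$ parts each: $\alpha$ row modes, $T$ column modes and one index mode. A *guess* consists of one vertex in each column mode and $Q(T+1)$ distinct vertices in the index mode. The latter are labeled by pairs $(q,\ell)$ with $0\le\ell\le T$. A guess is *correct* if all its vertices lie in the clique. There are polynomially many guesses.

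**Lemma B.2 (building a centered sample).** *Given the hypergraph, a guess and a light state with zero offsets, one can compute matrices $Z_q$ and vectors $\tilde u_q\in\mathbb R^d$ in polynomial time. Up to total variation $d^{-\omega(1)}$, the following hold, with the $\xi_q$ independent $N(0,I_d)$.*

*(a) Under the alternative with a correct guess, the $Z_q$ belong to a sample $(u_q,Z_q)_q$ of the state, and $\tilde u_q=u_q+(\rho_q/\Lambda)\xi_q$. The $\xi_q$ are independent of the sample.*

*(b) Under the null with any guess, $\tilde u_q=(\rho_q/\Lambda)\xi_q$, and the $\xi_q$ are independent of the matrices.*

*Proof.* *Step 1: Gaussianize.* Use only the $D$-subsets with one vertex in each mode. Replace a present hyperedge by a draw from $N(1/L,1)$. Replace an absent one, by rejection sampling, with a draw from the density proportional to $(2\varphi(x)-\varphi(x-1/L))_+$. The expression in parentheses is negative only when $x>L\log2$. So a fair bit becomes $N(0,1)$ up to total variation $d^{-\omega(1)}$. There are polynomially many entries, so we may treat them all as exactly Gaussian.

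*Step 2: slice.* For each $(q,\ell)$, form a matrix $Y_{q,\ell}$. Its rows range over the product of the row modes, and its columns over the product of the first $\ell$ column modes. The other column modes are fixed at their guessed vertices, and the index mode at vertex $(q,\ell)$. These matrices use disjoint entries.

The columns of $Y_{q,\ell}$ split into $K_0^\ell$ blocks of size $B^\ell$, according to the parts used. Condition on the clique and suppose the guess is correct. Each block then has exactly one column with mean $\Lambda u$, and its other columns have mean zero. Here $u$ is the normalized indicator of the $K_0^\alpha$ clique rows. The position of the planted column does not depend on $q$.

*Step 3: assign examples to blocks.* Let $W=\Lambda^2/L^3$. Then $W\ge B$ and $W^2=d^{1-\gamma+o(1)}$. For $1\le\ell<T$, put example $i$ in level $\ell$ if
$$WB^{-\ell-1}<\pi_i\le WB^{-\ell}.$$
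Put the remaining examples, which have $\pi_i\le WB^{-T}$, in level $T$.

The sum of the $\pi_i$ in a level $\ell<T$ is at most
$$\|\pi\|^2B^{\ell+1}/W\le K_0^\ell W/2 .$$
The inequality holds because $B\le d^{\delta/2}$, $(B/K_0)^T=O(d^{\delta^2/2})$ and $\gamma\le\delta/2$. The sum in level $T$ is at most $n\le K_0^TW/2$. Since $\pi_i\le1\le W/2$, greedy packing distributes each level $\ell$ among its $K_0^\ell$ blocks with $\sum\pi_i\le W$ in every block.

*Step 4: transform each block.* Let $\mathcal I$ be the examples assigned to a block of level $\ell$. Draw $B^\ell$ independent copies of $(\beta_i)_{i\in\mathcal I}$, one for each column. Let $F_q\in\mathbb R^{\mathcal I\times B^\ell}$ contain their centered $q$-th coordinates.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose an $n_1\times n_2$ matrix has independent centered entries bounded by $R$, and its row and column sums of variances are at most $v$. Then its operator norm exceeds $t$ with probability at most $(n_1+n_2)\exp(-t^2/(2v+2Rt/3))$. Here $R=O(\sqrt L)$ and $v=O(LW)$. Thus $\|F_q\|\le\Lambda$ in every block, except with probability $d^{-\omega(1)}$.

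Let $Y$ be this block of $Y_{q,\ell}$. With a fresh standard Gaussian matrix $\Xi$, compute
$$\frac{\rho_q}{\Lambda}YF_q^\top+\Xi\Big(I-\frac{\rho_q^2}{\Lambda^2}F_qF_q^\top\Big)^{1/2}.$$
Given the copies, this equals $\rho_quf_q^\top$ plus standard Gaussian noise, where $f_q$ is the column of $F_q$ at the planted position. That position selects the same copy for every $q$ and is independent of the copies. Hence $(f_q)_q$ has exactly the joint law of the centered $(\beta_i)_{i\in\mathcal I}$. Different blocks are independent.

*Step 5: embed.* There are $(K_0B)^\alpha\le\dim V_q$ rows. Map them into $V_q$ by independent uniform isometries $E_q$, and add Gaussian noise in the unused directions of $V_q$. This gives $Z_q$, with $u_q=\rho_qE_qu$.

The single column $Y_{q,0}$ has not been used. Embed it by $E_q$, pad it with noise in the remaining directions of $\mathbb R^d$, and multiply by $\rho_q/\Lambda$ to obtain $\tilde u_q$. This proves (a). Under the null this column is pure noise, which proves (b). ∎

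**Completing the reduction.** Suppose the probability in Theorem 4.3 stays above a positive constant along a subsequence. For each guess, do the following.

1. Draw the initial state and then the state of Lemma B.1.
2. Apply Lemma B.2, convert its matrices by Lemma B.1, and run the learner to obtain $A$.
3. Put $x'=x+\sum_q\bar\beta_q\tilde u_q$ and $\sigma^2=\sum_q(\bar\beta_q\rho_q/\Lambda)^2\le d^{-\Omega(1)}$.
4. Estimate $G_A^\sigma(x')$ and $G_A(x)$ within $\eta/16$ by Monte Carlo.

Abandon a guess if a required bound or the learner's time limit is violated. Declare a clique if the two estimates differ by more than $\eta/2$ for some guess. The clipped $\Phi^{-1}$ is $d^{O(1)}$-Lipschitz, so step 4 takes polynomial time with failure probability $e^{-d}$.

Under the null, $x'=x+\sigma\xi$ with $\xi$ independent of $A$ and $\sigma$. By Lemma A.1, each guess raises an alarm with probability $d^{-\omega(1)}$. A union bound gives false-alarm probability $o(1)$.

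Under the alternative, take a correct guess. The pair $(\Theta,A)$ has the law in the theorem, up to total variation $o(1)$. Moreover,
$$x'=x+\Theta\bar\beta-\sum_q\bar\beta_q\bar u_q+\sigma\xi,$$
where $\xi$ is independent of the other quantities and the sum has norm $\tilde O(d^{-\delta})=o(\eta)$. By Lemma A.1 and the Lipschitz property, outside an event of probability $o(1)$, the event in the theorem makes the estimates differ by at least $3\eta/4-o(\eta)$. The test has constant advantage, contradicting Assumption 4.1. ∎

### B.2 Proof of Theorem 4.2

**The hidden directions.** Reveal also the midpoints $(v_i^++v_i^-)/2$. By composing the learner with a random rotation, we may fix all revealed vectors. Let $H$ be their orthogonal complement and put $Q=J-j+1$. For $i\in\{0,j,\dots,J\}$,
$$s_i=(S_i^2/M_j)e_j+\Theta w_i,$$
where the $w_i\in\mathbb R^Q$ are fixed and sum to zero, and $\Theta$ is a uniform isometry into $H$.

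The projection of $yx$ onto $H$ is $\Theta\beta$ plus standard noise, with $\beta=-2\sum_{i\ge j}b_iw_i$. Let $\omega$ consist of $y$ and the projection of $x$ onto $H^\perp$. For a group-labeled example, include $b$ as well.

**The posterior probabilities.** Let $\mathcal F=\{i\ge j:b_i=1\}$. For an ordinary example, the posterior of $\mathcal F$ depends on $\omega$ only through
$$t=M_j-y\langle e_j,x-o\rangle=\sum_{i\in\mathcal F}\frac{2S_i^2}{M_j}+N(0,1).$$
Write $\pi_F=\Pr(\mathcal F=F\mid t)$. If $|F|\ge2$, then $\mathbb E\pi_F^2\le\mathbb E\pi_F\le p^2\le p^{g(r_j)}$.

If $F=\{i\}$, put $\Delta=2S_i^2/M_j\le\Delta_j$ and $\mathcal L=e^{\Delta t-\Delta^2/2}$. With $k=k(r_j)$, we have $\pi_F\le\min(1,2p\mathcal L)\le(2p\mathcal L)^{k-1}$. Therefore
$$\mathbb E\pi_F^2=\Pr(\mathcal F=F)\,\mathbb E[\pi_F\mid\mathcal F=F]\le2p^k\,\mathbb E_{t\sim N(0,1)}\mathcal L^k=2p^ke^{k(k-1)\Delta^2/2}\le2p^{g(r_j)}.$$
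There are $O(1)$ sets $F$, so an ordinary example has $\mathbb E\pi^2=O(p^{g(r_j)})$. A group-labeled example has $\mathbb E\pi^2\le Jp$. The total is $O(d^{1-\varepsilon})$, and Theorem 4.3 applies with $\varepsilon/2$.

**Comparing groups.** Let $x_{y,b}^\perp$ be the projection of $x_{y,b}$ onto $H^\perp$. With probability $1-o(1)$, every group satisfies $|G_A(x_{y,b})-G_A(x_{y,b}^\perp)|\le\eta$. Any two groups then satisfy
$$|G_A(x_{y,b})-G_A(x_{y',b'})|\le\|x_{y,b}^\perp-x_{y',b'}^\perp\|+2\eta.\tag{3}$$

For (a), choose $\chi$ attaining $\kappa_j$. Some positive group and some negative group have means differing by $2(s_0+\sum_{i\ge j}\chi_is_i)$. Their projections are at distance $2\kappa_j$. By (3), either $G_A\le\kappa_j+\eta$ at the positive mean, or $G_A\ge-\kappa_j-\eta$ at the negative mean. Since $\kappa_j+\eta<3M_1$, one of the two errors is at least $\bar\Phi(\kappa_j+\eta)=(1-o(1))\bar\Phi(\kappa_j)$.

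For (b), the two projected means are at distance at most $\Delta_j\le2M_1$, and $G_A\ge-O(1)$ at the minority mean. By (3), $A$ contains at least a fraction $\bar\Phi(\Delta_j+O(1))=p^{r_j+o(1)}$ of the majority. ∎

### B.3 Proof of Proposition 4.4

Discard examples so that $n=\lceil d^{1+\varepsilon}/p\rceil$. Let $P$ and $\hat P$ be the true and empirical laws of the positive class. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability $1-o(1)$ and for all halfspaces $\mathcal T$,
$$\Big|\sqrt{\hat P(\mathcal T)}-\sqrt{P(\mathcal T)}\Big|=O\big(\sqrt{d\log n/n}\big)\le\sqrt p\,d^{-\varepsilon/3}.$$
Choose any configuration $(o',s'_0,\dots,s'_J)$ in the model whose law $P'$ obeys the last bound and whose class means are within $d^{-\varepsilon/3}$ of the empirical ones. The truth qualifies with probability $1-o(1)$. Comparing means shows that $o'$ and $\mu'_1$ have error $d^{-\Omega(1)}$.

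We match $s_1,\dots,s_J$, in order, to primed vectors of the same norms. Let
$$\mathcal T_j=\{x:\langle s_j/S_j,\,o+\mu_1-x\rangle\ge2S_j\}.$$
Since $\bar\Phi(2S_j)\le p^{\lambda_j}$ and $\lambda_j>1$, we have $P(\mathcal T_j)/p=\frac12\pm d^{-\Omega(1)}$. The same then holds for $P'$. Under $P'$, examples with no flip or several flips contribute only $p\,d^{-\Omega(1)}$. Hence
$$\sum_{i=1}^J\bar\Phi\big(2S_j-2\langle s'_i,s_j\rangle/S_j\big)=\tfrac12\pm d^{-\Omega(1)}.$$

Previously matched vectors contribute $d^{-\Omega(1)}$, and unmatched ones have norm at most $S_j$. Some unmatched $s'_i$ contributes at least $1/(3J)$, so $\langle s'_i,s_j\rangle/S_j\ge S_j-O(1)$. Distinct norms differ by $\Omega(\sqrt L)$. Thus $\|s'_i\|=S_j$, and its angle with $s_j$ is $o(1)$.

The other primed vectors are orthogonal to $s'_i$, so they contribute $d^{-\Omega(1)}$. The term of $s'_i$ is therefore $\frac12\pm d^{-\Omega(1)}$, which gives $\|s'_i-s_j\|\le d^{-\Omega(1)}$.

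Finally, $s'_0=\mu'_1-\sum_{i\ge1}s'_i$ is within $d^{-\Omega(1)}$ of $s_0$. The classifier $\operatorname{sign}\langle s'_0,x-o'\rangle$ has the stated error. ∎

### B.4 Proof of Theorem 5.1

The class means are $m_\pm=o\pm(\mu_1-2p\sum_{i\ge1}s_i)$. By Chebyshev's inequality, their estimates have error $\tilde O(\sqrt{d/n})$ with probability $1-o(1)$. So $\hat o$ and the initial $\hat e$ have error $d^{-\Omega(1)}$. We show that each round preserves $\|\hat e-e_j\|\le d^{-\Omega(1)}$.

Condition on the earlier batches. Write $r=r_j$, $k=k(r)$ and $\tau=k\Delta_j$. In the positive class,
$$\Pr(\mathcal T\mid b)=(1\pm d^{-\Omega(1)})\,\bar\Phi\Big(\tau-\sum_{i\ge j}2b_iS_i^2/M_j\Big).$$
Define
$$P_0=\bar\Phi(\tau)=p^{k^2r+o(1)},\qquad P_1=p\,\bar\Phi(\tau-\Delta_j)=p^{1+(k-1)^2r+o(1)}.$$
Substituting the three values of $k$ gives $(k-1)^2r\le1/3$ and
$$P_1^2/(P_0+P_1)=p^{g(r)+o(1)}.\tag{4}$$

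Both $p^2$ and $pP_0$ are at most $d^{-\Omega(1)}P_1$. Because $\tau\ge\Delta_j$, so is $p\,\bar\Phi(\tau-2S_i^2/M_j)$ for each $i\ge j'$. It follows that $\Pr(\mathcal T)=O(P_0+P_1)$. It also follows that
$$C_i=\operatorname{Cov}(b_i,1_{\mathcal T})=\Pr(b_i=1,\mathcal T)-p\Pr(\mathcal T)$$
equals $(1\pm d^{-\Omega(1)})P_1$ for $j\le i<j'$, and has absolute value at most $d^{-\Omega(1)}P_1$ for all other $i$.

Let $\Pi$ be the projection orthogonal to $\hat e$. Since $\Pi\xi$ is independent of $(b,1_{\mathcal T})$,
$$\mathbb E[\Pi(x-\hat m_+)1_{\mathcal T}]=\Pr(\mathcal T)\,\Pi(m_+-\hat m_+)-2\sum_iC_i\Pi s_i .$$
The averaged vector has second moment $O(d\Pr(\mathcal T))$. So the sampling error and the first term on the right are both $\tilde O\big(\sqrt{(P_0+P_1)d/n}\big)$, with probability $1-o(1)$. By (4) and $n\ge d^\varepsilon N_j$, this is at most $d^{-\Omega(1)}P_1$.

We have $\sum_{j\le i<j'}s_i=\mu_j-\mu_{j'}$ and $\|\Pi\mu_j\|\le d^{-\Omega(1)}$. Hence $\hat\theta$ is within $d^{-\Omega(1)}$ of the direction of the component of $e_{j'}$ orthogonal to $e_j$. Since $\langle e_{j'},e_j\rangle=M_{j'}/M_j$, the update estimates $e_{j'}$ within $d^{-\Omega(1)}$.

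The loop ends at some $j\ge j^*$. A mistake in step 3 requires $|\langle\hat e,\xi\rangle|\ge\kappa_j-d^{-\Omega(1)}$, which has probability at most $(2+o(1))\bar\Phi(\kappa_{j^*})$. For $j=J+1$, the only projected means are $\pm S_0$, so only one tail contributes. ∎
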